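# Prior-Independent Lower Bounds on the Optimization Error of Random Neural Networks for Solving Elliptic Dirichlet Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Random neural networks turn a linear PDE into a least squares problem, and the prior of the hidden weights decides how quickly gradient descent solves it. We ask how much the best prior can achieve. Consider the physics-informed loss of $-\Delta u+Vu=f$, $V\ge0$, with Dirichlet data on a smooth domain in dimension $d\ge2$. We prove that $T$ stable gradient steps from the zero function leave a worst-case loss of order at least $T^{-(2s-1)/3}$ on the unit ball of $H^s$, $s\ge2$. This holds for every width, every prior and every sufficiently regular activation, and it persists when the hidden layer is trained. On convex domains, a constant boundary weight $\gamma\ge1$ can at most double the exponent. For Barron solutions of order $s$ and unprojected gradient descent on the output weights, the bound is $T^{-2s/3}$. On the ball, for constant $V$, $s>2$ and sufficiently many neurons and samples, cosine features with explicit priors attain all three bounds, the weighted one up to a logarithmic factor. The cubic spline activation attains the two unweighted bounds when $d\le5$. When $d\ge6$, no prior gives a nonnegative activation an exponent above $(2s-4)/(d-5)$.

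## 1 Introduction

Physics-Informed Neural Networks (PINNs) solve a boundary value problem by minimizing the squared residuals of the equation and of the boundary condition. In a random neural network, the hidden weights are drawn from a prior and frozen, so that for a linear equation the loss is a convex quadratic. Its conditioning depends on the prior, which the user is free to choose.

[Xu et al., 2025] analyzed the approximation, optimization and generalization errors of this method for explicit priors and a cubic spline activation. For solutions in the Barron space $\mathcal B^s$ with $s\ge(d+7)/2$, their Theorem 3 uses $T=\mathcal O(\sqrt n\log n)$ steps of projected gradient descent on $n$ samples. In terms of $T$, and up to logarithms, the resulting loss is
$$T^{-\frac{d+1}{3d+7}}.$$
The exponent is below $1/3$ and does not grow with $s$. It is natural to hope that a better prior removes this limitation. For instance, rescaled Fourier features give the one-dimensional Poisson problem a bounded condition number [De Ryck et al., 2024].

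We show that in dimension $d\ge2$ there is a polynomial barrier that no prior can cross, and we find its exponent. The barrier comes from the boundary term and from the fact that neurons are ridge functions. For any family of ridge functions, the map from the output weights to the Hessian of the network has operator norm no larger than the map to its Laplacian. A step size that is stable for the interior residual therefore limits the speed of the network in $H^2$. By the trace theorem, boundary data of frequency $N$ then require at least of order $N^3$ steps.

### 1.1 Contributions

Throughout, $d\ge2$, $V\ge0$, and "stable" refers to Condition 1 below.

- We prove the lower bound $T^{-(2s-1)/3}$ on $H^s$, for smooth domains and stable training of two-layer networks. The activation and the initial hidden weights may be chosen with knowledge of the solution, and the hidden layer may be trained. With a constant boundary weight $\gamma\ge1$ on a smooth convex domain, the bound is $T^{-2(2s-1)/3}$.
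- On $\mathcal B^s$ we prove the lower bound $T^{-2s/3}$. It holds for all stable training on the cube, and for unprojected gradient descent with a solution-independent prior on smooth domains.
- We show that these three exponents are exact on the ball, for constant $V$ and $s>2$. The width and the sample size are taken sufficiently large, without explicit bounds.
- We delimit the possible improvement of Theorem 3 of [Xu et al., 2025] for its own activation, at $s=(d+7)/2$. For $d\le5$, the best exponent of gradient descent on the ball is $(d+7)/3$. For $d\ge6$, the best exponent on the cube lies between $1$ and $(d+3)/(d-5)$.

### 1.2 Related Works

**Error Analysis of Random Neural Networks.** Sobolev approximation rates for prescribed or random hidden layers were obtained in [Liu et al., 2025; Fu and Wang, 2026]. For PDEs, [Chen et al., 2026] gave upper and lower bounds in the width and in the number of collocation points. These results concern best approximations or exact minimizers. Our lower bounds concern the number of iterations and hold at every width and sample size.

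**Conditioning of PINNs.** [Wang et al., 2022] identified the imbalance between the interior and boundary blocks of the tangent kernel and proposed to reweight them. The closest work to ours is [De Ryck et al., 2024]. It relates training speed to operator conditioning, and studies rescaling and the optimal boundary weight for one-dimensional Fourier features. Further spectral bounds appear in [Rathore et al., 2024; He et al., 2025; Jin and Wu, 2026]. To our knowledge, the existing bounds either fix a family of features or assume a spectral decay, whereas ours hold for all two-layer networks. It is well known that $H^{3/2}(\partial\Omega)$ is the boundary norm that matches an $L^2$ residual [Lions and Magenes, 1972]. What is new is that no choice of ridge functions can compensate for the mismatch.

**Lower Bounds on Training Time.** [Wojtowytsch and E, 2020] and [Na and Yang, 2025] proved slow convergence of mean-field training in regression. From them we borrow the idea of bounding the movement of the parameters by the dissipated energy. We measure this movement relative to the tangent kernel, which makes the bound independent of the activation and of the scale of the weights.

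### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes an $L^2$ norm or an operator norm. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\Omega$, $V$ and $s$, unless stated otherwise. Our Fourier transform is $\hat v(\xi)=\int v(x)e^{-i\xi\cdot x}dx$.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain that is either smooth ($C^\infty$) or the cube $(0,1)^d$. Let $0\le V\in L^\infty(\Omega)$, and let $u^*\in H^2(\Omega)$ solve
$$\mathcal Lu:=-\Delta u+Vu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.\tag{1}$$
Put $Y=L^2(\Omega)\times L^2(\partial\Omega)$. For a constant boundary weight $\gamma\ge1$, define
$$R_\gamma u=(\mathcal Lu,\sqrt\gamma\,u|_{\partial\Omega})\in Y,\qquad L_\gamma(u)=\|R_\gamma(u-u^*)\|^2.\tag{2}$$
Training uses $L_\gamma$, and we always assess the result by the usual PINN loss $L=L_1$.

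The Barron norm $\|u\|_{\mathcal B^s}$ is the infimum of $\int(1+|\xi|)^s|\hat u_e(\xi)|d\xi$ over extensions $u_e\in L^1(\mathbb R^d)$ of $u$. Standard cutoff arguments give $\|u\|_{H^s(\Omega)}\lesssim\|u\|_{\mathcal B^s}$ and $\|e^{i\xi\cdot x}\|_{\mathcal B^s}\lesssim(1+|\xi|)^s$.

We consider networks
$$u_\theta(x)=\sum_{i=1}^m a_i\sigma(\omega_i\cdot x+b_i),\qquad \sigma\in W^{3,\infty}_{\rm loc}(\mathbb R).$$
In a *random network*, the trainable parameter is $\theta=a$, and the prior is an arbitrary joint law of the $(\omega_i,b_i)$. In a *fully trained network*, $\theta=(a,\omega,b)$. The *spline activation* of [Xu et al., 2025] is
$$\sigma(t)=\sum_{i=0}^4(-1)^i\tbinom4i\max(0,t+2-i)^3.$$
It is nonnegative and supported in $[-2,2]$, and $\hat\sigma(\tau)=6\big(\sin(\tau/2)/(\tau/2)\big)^4$.

Let $J(\theta)\delta$ be the derivative of $u_\theta$ in the direction $\delta$, and let
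$$\Lambda(\theta)=\|R_\gamma J(\theta)\|^2.$$
This is the largest eigenvalue of the tangent kernel of $L_\gamma$. For a random network it does not depend on $\theta$, and $2\Lambda$ is the norm of the Hessian of $L_\gamma$.

**Condition 1 (stable training).** The random iterates $\theta_0,\dots,\theta_T$ satisfy $u_{\theta_0}=0$ and
$$\mathbb E\sum_{t=0}^{T-1}\Lambda_t\,|\theta_{t+1}-\theta_t|^2\le L_\gamma(0),$$
where $\Lambda_t$ is the supremum of $\Lambda$ on the segment $[\theta_t,\theta_{t+1}]$.

We write $u_T=u_{\theta_T}$. A constant factor on the right side would only change the constants in our results.

The main example is the algorithm of [Xu et al., 2025]. Let $F_n(a)$ be the unbiased Monte Carlo estimate of $L_\gamma(u_a)$ from $n$ uniform interior points and $n$ uniform boundary points, plus $\lambda|a|^2$ with $\lambda\ge0$. For a closed convex set $\mathcal A\ni0$, run
$$a_0=0,\qquad a_{t+1}=P_{\mathcal A}\big(a_t-\nu_t\nabla F_n(a_t)\big),\qquad 0<\nu_t\le\frac1{\max\{\|\nabla^2F_n\|,\,2\Lambda\}}.\tag{3}$$
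The step size of [Xu et al., 2025] is the reciprocal of a smoothness bound valid for all samples, so it obeys this rule. The descent lemma gives
$$F_n(a_t)-F_n(a_{t+1})\ge\tfrac1{2\nu_t}|a_{t+1}-a_t|^2\ge\Lambda|a_{t+1}-a_t|^2.$$
Since $F_n\ge0$ and $\mathbb EF_n(0)=L_\gamma(0)$, Condition 1 follows. The same computation covers gradient descent on a fully trained network with zero initial output, provided that each step satisfies $\nu_t\le1/(2\Lambda_t)$ and the Armijo inequality with constant $1/2$.

## 3 Main Results

### 3.1 Lower Bounds

**Theorem 1.** *Let $s\ge2$ and $T\ge1$. In each case below there is a solution $u^*$ such that the bound holds for every random or fully trained network and every run satisfying Condition 1.*

1. *If $\Omega$ is smooth and $\gamma=1$, then $\|u^*\|_{H^s}\le1$ and $\mathbb EL(u_T)\gtrsim T^{-(2s-1)/3}$.*
2. *If $\Omega$ is smooth and convex, then $\|u^*\|_{H^s}\le1$ and $\mathbb EL(u_T)\gtrsim T^{-2(2s-1)/3}$ for every $\gamma\ge1$.*
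3. *If $\Omega$ is the cube and $\gamma=1$, then $\|u^*\|_{\mathcal B^s}\le1$ and $\mathbb EL(u_T)\gtrsim T^{-2s/3}$.*

**Remark 1.** The solution is chosen before the network. The activation, the width, the initial weights and, in case 2, the weight $\gamma$ may all be tuned to it. For random networks the proof allows a different activation for each neuron, so it also covers any fixed diagonal rescaling of the output weights.

**Remark 2.** For algorithm (3), the zero initialization is not essential. Run it for the solutions $u^*$ and $0$ with the same hidden layer, points, steps and initial vector, and let $\delta_t$ be the difference of the iterates. Write the first objective as $|Aa-y|^2$. Since the projection is nonexpansive and $2\nu_t\|A\|^2\le1$,
$$|\delta_{t+1}|^2\le|\delta_t-2\nu_tA^\top(A\delta_t-y)|^2\le|\delta_t|^2+2\nu_t|y|^2.$$
Hence $\mathbb E\Lambda|\delta_T|^2\le TL_\gamma(0)$. The proof of Theorem 1 then applies to the difference of the two networks, and one of the two runs obeys the lower bound.

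**Proof Sketch:** A ridge function $\phi(x)=\varphi(e\cdot x)$ with $|e|=1$ satisfies $\partial_j\partial_l\phi=e_je_l\Delta\phi$. Every second derivative of a network is thus the Laplacian of the same network with smaller output weights. This gives $\|J(\theta)\delta\|_{H^2}^2\lesssim\Lambda(\theta)|\delta|^2$, and hence
$$\mathbb E\|u_T\|_{H^2}^2\lesssim TL_\gamma(0).$$
A harmonic function whose boundary values have unit norm and frequency $N$ has $L_\gamma(0)\asymp\gamma$. Fitting it requires $\|u_T\|_{H^2}^2\gtrsim N^3$, so $T\gtrsim N^3/\gamma$. In the other direction, the boundary values of a ridge function determine its smooth interior averages, which forces $T\gtrsim\gamma$ for a solution supported inside $\Omega$. The best compromise is $\gamma=N^{3/2}$.

The Barron bound extends to curved boundaries when the method is linear in the data.

**Theorem 2.** *Let $\Omega$ be smooth, $s\ge2$ and $\gamma=1$. Run (3) with $\mathcal A=\mathbb R^m$, where the network, its prior, $\lambda$ and the step sizes do not depend on $u^*$. Then*
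$$\sup_{\|u^*\|_{\mathcal B^s}\le1}\mathbb EL(u_T)\gtrsim T^{-2s/3}.$$

The exponents so far do not depend on the dimension. For nonnegative activations there is a second obstruction, which does.

**Theorem 3.** *Let $d\ge6$, $s\ge2$, $\gamma\ge1$ and $\sigma\ge0$. Consider a random network such that $\sigma$, $\gamma$ and the prior do not depend on $u^*$, trained under Condition 1. Then*
$$\sup_{\|u^*\|_{\mathcal B^s}\le1}\mathbb EL(u_T)\gtrsim T^{-\frac{2s-4}{d-5}}.$$
*If $\Omega$ is the cube, the supremum is also $\gtrsim T^{-2s/(d-2)}$.*

This applies to the spline activation, and to the differences of sigmoids and of hyperbolic tangents proposed in Remark 2 of [Xu et al., 2025].

### 3.2 Upper Bounds

Let the neurons be i.i.d., with $\omega_i$ and $b_i$ independent. For $M\ge2$, draw $\omega_i$ from the density on $\{|\omega|\le M\}$ proportional to
$$\pi_\gamma(\omega)=(1+|\omega|)^{-2}(\sqrt\gamma+|\omega|)^{-2}.$$
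We consider two networks.

- **(C)** $\sigma=\cos$, $b_i$ is uniform on $[0,2\pi]$, and $d\ge2$.
- **(S)** $\sigma$ is the spline activation, $b_i$ is uniform on $[-2M,2M]$, $\gamma=1$, and $2\le d\le5$.

**Theorem 4.** *Let $\Omega$ be the unit ball, $V\ge0$ a constant, $s>2$ and $T\ge2$. There are $M,m,n$ and a step size, all independent of $u^*$, for which (3) with $\lambda=0$ and $\mathcal A=\mathbb R^m$ satisfies the following.*

1. *For (C) or (S) with $\gamma=1$,*
$$\mathbb EL(u_T)\lesssim T^{-(2s-1)/3}\|u^*\|_{H^s}^2\quad\text{and}\quad\mathbb EL(u_T)\lesssim T^{-2s/3}\|u^*\|_{\mathcal B^s}^2.$$
2. *For (C) with $\gamma=\max\{1,c_0T/\log T\}$, where $c_0=c_0(d,V,s)>0$ is small,*
$$\mathbb EL(u_T)\lesssim(T^2/\log T)^{-(2s-1)/3}\|u^*\|_{H^s}^2.$$

Part 1 matches Theorem 1(1) and Theorem 2. Part 2 matches Theorem 1(2) up to the logarithmic factor.

**Remark 3.** The density $\pi_1$ has the form $(1+|\omega|)^{-\alpha}$ used in Theorem 2 of [Xu et al., 2025], where $\alpha>d+4$ is required. The truncated prior that attains the optimal training rate has the much heavier tail $\alpha=4$, in every dimension covered by Theorem 4.

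Our last result is a baseline for the spline activation in any dimension.

**Theorem 5.** *Let $\Omega\subset[0,1]^d$, $s\ge(d+7)/2$ and $\gamma=1$. Use the spline activation, with $\omega_i$ uniform on $\{\|\omega\|_1\le2\}$ and $b_i$ uniform on $[-4,4]$, all independent. For each $T$ there are $m,n$ and a step size, independent of $u^*$, for which (3) with $\lambda=0$ and $\mathcal A=\mathbb R^m$ gives $\mathbb EL(u_T)\lesssim T^{-1}\|u^*\|_{\mathcal B^s}^2$.*

**Remark 4.** This is the prior of Theorem 1 of [Xu et al., 2025], with the window held at $M=2$. At $s=(d+7)/2$ and $d\ge6$, Theorems 3 and 5 place the best exponent over all priors between $1$ and $(d+3)/(d-5)$. As $d\to\infty$, their exponent $(d+1)/(3d+7)$ can therefore be improved by a factor tending to three, and by no more. On the ball, cosine features reach the exponent $(d+7)/3$ at the same smoothness.

## 4 Conclusion and Discussion

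We have bounded the speed of stable gradient training for two-layer PINNs uniformly over the hidden layer, and shown that the exponents are attained on the ball. Boundary data of frequency $N$ cost $N^3$ steps, and a constant boundary weight can reduce the worst-case cost only to about $N^{3/2}$.

Several questions remain. The matching upper bounds are proved only on the ball with constant $V$, and they do not quantify the width or the sample size. For nonnegative activations with $d\ge6$, we have not determined the exact exponent. Finally, our lower bounds make no claim about momentum, second-order methods, direct solvers, time-dependent weights, hard boundary constraints or deeper networks.

# Appendix

We use the following standard facts [Lions and Magenes, 1972; Grisvard, 1985; Stein, 1970].

- The operator $\mathcal L:H^2\cap H^1_0(\Omega)\to L^2(\Omega)$ is an isomorphism. There is one extension operator $\mathcal E:H^r(\Omega)\to H^r(\mathbb R^d)$ that is bounded for all $r\ge0$.
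- For smooth $\Omega$, the map $u\mapsto(\mathcal Lu,u|_{\partial\Omega})$ is an isomorphism from $H^2(\Omega)$ to $L^2(\Omega)\times H^{3/2}(\partial\Omega)$. Harmonic extension is bounded from $H^{r-1/2}(\partial\Omega)$ to $H^r(\Omega)$ for $r\ge0$.
- For smooth $\Omega$, let $(g_j)$ be an orthonormal basis of $L^2(\partial\Omega)$ with $(1-\Delta_{\partial\Omega})g_j=N_j^2g_j$ and $N_j\ge1$. By Weyl's law, $\#\{j:N\le N_j\le2N\}\asymp N^{d-1}$ for large $N$.

For $u\in H^2(\Omega)$, solve $\mathcal Lz=u$ with $z\in H^2\cap H_0^1$. Green's formula gives $\|u\|^2=\int_\Omega z\mathcal Lu-\int_{\partial\Omega}u\,\partial_nz$. Therefore
$$\|u\|_{L^2(\Omega)}\lesssim\|R_1u\|,\qquad\|\Delta u\|_{L^2(\Omega)}\lesssim\|R_1u\|.\tag{4}$$

## A Proof of Theorem 1

**Lemma 1.** *Let $\phi_i(x)=\varphi_i(e_i\cdot x)$ with $|e_i|=1$ and $\varphi_i\in W^{2,\infty}_{\rm loc}$, and put $Ua=\sum_ia_i\phi_i$. Then*
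$$\|Ua\|_{H^2(\Omega)}\lesssim\|R_\gamma U\|\,|a|.$$
*If $\Omega$ is smooth and convex and $\chi\in C_c^\infty(\Omega)$, then also*
$$|\langle Ua,\chi\rangle|\le C_\chi\,\gamma^{-1/2}\|R_\gamma U\|\,|a|.$$

*Proof.* Let $D_{jl}=\operatorname{diag}(e_{i,j}e_{i,l})_{i\le m}$. Then $\partial_j\partial_lUa=\Delta UD_{jl}a$ and $\sum_{j,l}|D_{jl}a|^2=|a|^2$. Hence
$$\sum_{j,l}\|\partial_j\partial_lUa\|^2\le\|\Delta U\|^2|a|^2.$$
By (4), $\|\Delta U\|+\|U\|\lesssim\|R_1U\|\le\|R_\gamma U\|$. The first claim follows because $\|u\|_{H^2}\lesssim\|u\|+\|\nabla^2u\|$.

For the second claim, let $O$ be the open set of pairs $(e,t)\in\mathbb S^{d-1}\times\mathbb R$ for which the hyperplane $\{e\cdot x=t\}$ meets $\Omega$. By convexity, such a hyperplane is nowhere tangent to $\partial\Omega$. The image of surface measure under $y\mapsto e\cdot y$ therefore has a density $w(e,t)$ that is smooth and positive on $O$. The Radon transform $\chi^\sharp(e,t)=\int_{e\cdot x=t}\chi$ is smooth, with compact support in $O$. Thus
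$$q_e(y)=(\chi^\sharp/w)(e,e\cdot y)$$
is smooth on $\mathbb S^{d-1}\times\partial\Omega$, and
$$\int_{\partial\Omega}\phi_i\,q_{e_i}=\int\varphi_i(t)\chi^\sharp(e_i,t)\,dt=\int_\Omega\phi_i\chi.$$
Expand $q_e=\sum_jc_j(e)g_j$. Smoothness and Weyl's law give $C_\chi:=\sum_j\sup_e|c_j(e)|<\infty$. With $a^{(j)}=(c_j(e_i)a_i)_i$, we obtain
$$|\langle Ua,\chi\rangle|=\Big|\sum_j\langle Ua^{(j)},g_j\rangle_{\partial\Omega}\Big|\le\gamma^{-1/2}\|R_\gamma U\|\sum_j|a^{(j)}|\le C_\chi\gamma^{-1/2}\|R_\gamma U\||a|.\qquad\square$$

**Lemma 2.** *Under Condition 1,*
$$\mathbb E\|u_T\|_{H^2}^2\lesssim TL_\gamma(0).\tag{5}$$
*If $\Omega$ is smooth and convex and $\chi\in C_c^\infty(\Omega)$, then*
$$\mathbb E\langle u_T,\chi\rangle^2\le C'_\chi\,T\gamma^{-1}L_\gamma(0).\tag{6}$$

*Proof.* Let $Uc=\sum_ic_i\sigma(\omega_i\cdot x+b_i)$ and $\Psi c=\sum_ic_ia_i\sigma'(\omega_i\cdot x+b_i)$. For a random network, $J=U$. For a fully trained network,
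$$J(\theta)\delta=U\delta^a+\Psi\delta^b+\sum_{l=1}^dx_l\,\Psi\delta^{\omega,l}.$$
Here $U$ and $\Psi$ are restrictions of $J(\theta)$ to coordinate subspaces, so $\|R_\gamma U\|^2$ and $\|R_\gamma\Psi\|^2$ are at most $\Lambda(\theta)$. Both are sums of ridge functions. Lemma 1, applied with the test functions $\chi$ and $x_l\chi$, gives
$$\|J(\theta)\delta\|_{H^2}\lesssim\sqrt{\Lambda(\theta)}\,|\delta|,\qquad|\langle J(\theta)\delta,\chi\rangle|\le C\sqrt{\Lambda(\theta)/\gamma}\,|\delta|,$$
where $C$ depends on $\chi$. Integrate along the segments $[\theta_t,\theta_{t+1}]$ and sum over $t$. The Cauchy–Schwarz inequality and Condition 1 finish the proof. $\square$

Only (5) and (6) are used below, and they are homogeneous in $(u_T,u^*)$. We may therefore work with an unnormalized solution and divide by its squared norm at the end.

**Case 1.** Let $N=\kappa T^{1/3}$, with $\kappa$ a large constant, and choose $j$ with $N\le N_j\le2N$. Let $u^*=h_j$ be the harmonic extension of $g_j$. Then $\|h_j\|_{H^r}\lesssim N^{r-1/2}$ for $r=0$ and $r=s$. In particular, $L(0)=\|Vh_j\|^2+1\lesssim1$. The trace theorem gives
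$$|\langle u,g_j\rangle_{\partial\Omega}|\lesssim N^{-3/2}\|u\|_{H^2}.\tag{7}$$
By (5), $\mathbb E\langle u_T,g_j\rangle^2\lesssim T/N^3=\kappa^{-3}$. For large $\kappa$, this expectation is at most $1/4$, and then
$$\mathbb EL(u_T)\ge\mathbb E\big(1-\langle u_T,g_j\rangle\big)^2\ge\tfrac14.\tag{8}$$
Dividing by $\|h_j\|_{H^s}^2\lesssim N^{2s-1}$ proves the claim.

**Case 2.** Fix $\chi\in C_c^\infty(\Omega)$ with $\|\chi\|=1$. Take $h_j$ as above, but with $N=\kappa T^{2/3}$, and put
$$u^*=h_j+\kappa_0\sqrt T\,\chi.$$
We choose $\kappa_0$ first and $\kappa$ afterwards. We have $L_\gamma(0)\lesssim\gamma+\kappa_0^2T$.

Suppose that $\gamma>\kappa_0^2T$. Then (6) gives $\mathbb E\langle u_T,\chi\rangle^2\le C_1T$, while $\langle u^*,\chi\rangle\ge\kappa_0\sqrt T-C_2$. The constants $C_1,C_2$ do not depend on $\kappa_0$ or $\kappa$. With $\kappa_0=\sqrt{C_1}+C_2+1$, we get $\mathbb E\|u_T-u^*\|^2\ge1$. By (4), $\mathbb EL(u_T)\gtrsim1$.

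Suppose that $\gamma\le\kappa_0^2T$. Then (5) and (7) give $\mathbb E\langle u_T,g_j\rangle^2\lesssim\kappa_0^2T^2/N^3=\kappa_0^2\kappa^{-3}$. Thus (8) holds for large $\kappa$.

Finally, $\sqrt T\lesssim N^{3/4}$, so $\|u^*\|_{H^s}^2\lesssim N^{2s-1}$. This proves the claim.

**Case 3.** Write $x=(x',x_d)$. Fix a nonzero $\zeta\ge0$ that is smooth and supported in a small ball at the center of $(0,1)^{d-1}$. For $k\in\mathbb R^{d-1}$ with $|k|=N\ge1$, let
$$u^*=\cos(k\cdot x')e^{-Nx_d},\qquad q=\zeta(x')\cos(k\cdot x').\tag{9}$$
The function $u^*$ is harmonic and bounded by one, so $L_\gamma(0)\lesssim\gamma$. It has the extension $\zeta_0(x')\cos(k\cdot x')\psi(Nx_d)$, where $\zeta_0$ is a fixed cutoff and $\psi$ is a Schwartz function equal to $e^{-t}$ for $t\ge0$. Hence $\|u^*\|_{\mathcal B^s}\lesssim N^s$.

On the face $\{x_d=0\}$, we have $\langle u^*,q\rangle\gtrsim1$ for large $N$, and $\|q\|_{H^{-3/2}(\mathbb R^{d-1})}\lesssim N^{-3/2}$. Extension, the trace theorem and (5) give $\mathbb E\langle u_T,q\rangle^2\lesssim T/N^3$. With $N=\kappa T^{1/3}$ and $\kappa$ large, $\mathbb EL(u_T)\gtrsim1$. Dividing by $N^{2s}$ completes the proof. $\square$

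## B Proof of Theorem 2

Under the hypotheses, $Qu^*=R_1(u^*-u_T)$ is linear in $u^*$. By (5), it is a bounded map from $H^2(\Omega)$ to the Hilbert space of square integrable $Y$-valued random variables. Extend it to complex functions. If $\varepsilon$ denotes the supremum in the theorem, then
$$\|Qe^{i\xi\cdot x}\|^2\lesssim\varepsilon(1+|\xi|)^{2s}.$$

Let $N=\kappa T^{1/3}$ and $I=\{j:N\le N_j\le2N\}$. By (8), $\|Qh_j\|^2\ge1/4$ for every $j\in I$.

Fix an integer $r>s+d/2$. Put $w(\xi)=(1+|\xi|/N)^r$ and $\psi_j=w\,\widehat{\mathcal Eh_j}$. For $h=\sum_{j\in I}c_jh_j$, the bounds on harmonic extension give
$$\Big\|\sum_{j\in I}c_j\psi_j\Big\|^2\lesssim\|h\|_{L^2}^2+N^{-2r}\|h\|_{H^r}^2\lesssim N^{-1}|c|^2.$$
By duality, $\sum_j|\int\psi_jG|^2\lesssim N^{-1}\int|G|^2$ for every $G\in L^2(\mathbb R^d)$. Applying this to each coordinate extends it to Hilbert-valued $G$.

Fourier inversion converges in $H^2(\Omega)$ and gives
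$$Qh_j=(2\pi)^{-d}\int\psi_j(\xi)\,w(\xi)^{-1}Qe^{i\xi\cdot x}\,d\xi.$$
Consequently,
$$N^{d-1}\lesssim\sum_{j\in I}\|Qh_j\|^2\lesssim\frac\varepsilon N\int\frac{(1+|\xi|)^{2s}}{w(\xi)^2}\,d\xi\lesssim\varepsilon N^{2s+d-1}.$$
Thus $\varepsilon\gtrsim N^{-2s}\asymp T^{-2s/3}$. $\square$

## C Proof of Theorem 3

**Lemma 3.** *Let $D\subset\mathbb R^p$, $p\ge2$, be a ball, and let $\zeta$ be smooth and supported in the concentric ball of half the radius. For every ridge function $\phi\ge0$ and every $N\ge1$,*
$$\operatorname*{avg}_{|k|=N}\Big|\int\phi\,\zeta\,e^{ik\cdot x}dx\Big|^2\le C_{D,\zeta}\,N^{-(p-1)}\Big(\int_D\phi\Big)^2.$$

*Proof.* Write $\phi=\varphi(e\cdot x)$, and let $k_\perp$ be the component of $k$ orthogonal to $e$. On each hyperplane $\{e\cdot x=t\}$, integration by parts bounds the integral of $\zeta e^{ik\cdot x}$ by $C(1+|k_\perp|)^{-p}$. A hyperplane that meets the support of $\zeta$ cuts $D$ in a set whose measure is bounded below. The full integral is therefore at most $C(1+|k_\perp|)^{-p}\int_D\phi$. The average of $(1+|k_\perp|)^{-2p}$ over the sphere is at most
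$$C\int_0^{\pi/2}(1+N\sin\vartheta)^{-2p}\sin^{p-2}\vartheta\,d\vartheta\le C'N^{-(p-1)}.\qquad\square$$

Let $\phi_i=\sigma(\omega_i\cdot x+b_i)$. Condition 1 gives $\mathbb E\Lambda|a_T-a_0|^2\le TL_\gamma(0)$. For a linear functional $z$, the Cauchy–Schwarz inequality then yields
$$\big(\mathbb E|z(u_T)|\big)^2\le TL_\gamma(0)\;\mathbb E\Big[\Lambda^{-1}\sum_iz(\phi_i)^2\Big].\tag{10}$$
We use the convention $0/0=0$, noting that all features vanish on $\Omega$ if $\Lambda=0$. The last expectation in (10) depends only on the prior and on $z$. As before, we normalize $u^*$ at the end.

**The first bound.** Fix a ball $D\subset\Omega$ and a nonzero real $\zeta$ as in Lemma 3. For $|k|=N$, let $u^*=\zeta\cos(k\cdot x)$ and $z(u)=\langle u,-\Delta u^*\rangle$. For large $N$,
$$\|u^*\|_{\mathcal B^s}\lesssim N^s,\qquad L_\gamma(0)\lesssim N^4,\qquad z(u^*)=\|\nabla u^*\|^2\gtrsim N^2.$$
By (4), $\sum_i(\int_D\phi_i)^2=\|U^*1_D\|^2\lesssim\Lambda$. Apply Lemma 3 to $\zeta$, $\partial_j\zeta$ and $\Delta\zeta$, and average over $k$. This produces a $k$ for which the last expectation in (10) is $\lesssim N^{4-(d-1)}$. Hence
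$$\mathbb E|z(u_T)|\lesssim N^2\big(TN^{5-d}\big)^{1/2}.$$
With $N=\kappa T^{1/(d-5)}$ and $\kappa$ large, we obtain $\mathbb E|z(u_T-u^*)|\gtrsim N^2$. On the other hand, (4) gives
$$|z(u_T-u^*)|=|\langle\Delta(u_T-u^*),u^*\rangle|\lesssim L(u_T)^{1/2}.$$
Thus $\mathbb EL(u_T)\gtrsim N^4$, and we divide by $N^{2s}$.

**The second bound.** Take $u^*$ and $q$ from (9), and let $z(u)=\int_{x_d=0}uq$. The features restrict to nonnegative ridge functions on this face. For a ball $D$ in the face, $\sum_i(\int_D\phi_i)^2\lesssim\Lambda/\gamma$. Lemma 3 with $p=d-1$ and (10) produce a $k$ with $(\mathbb E|z(u_T)|)^2\lesssim TN^{-(d-2)}$. Since $z(u^*)\gtrsim1$, the choice $N=\kappa T^{1/(d-2)}$ gives $\mathbb EL(u_T)\gtrsim1$. We again divide by $N^{2s}$. $\square$

## D Proof of Theorem 4

Write $R=R_\gamma$. Constants in this section do not depend on $\gamma$, $M$ or $T$ unless indicated.

### D.1 The limiting kernel

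For $y=(p,q)\in Y$, let $v_y$ be the distribution $u\mapsto\langle Ru,y\rangle$. Thus $v_y=\mathcal L\tilde p+\sqrt\gamma\,q\,dS$, where $\tilde p$ is the extension of $p$ by zero. Put
$$\|u\|_\gamma^2=\|u\|_{H^2}^2+\gamma\|u\|_{H^1}^2.$$
On $\mathbb R^d$, this is comparable to $\int|\hat u|^2/\pi_\gamma$. Duality, extension and the trace theorem give
$$\int\pi_\gamma|\hat v_y|^2\asymp\sup_{0\ne u\in H^2(\Omega)}\frac{\langle Ru,y\rangle^2}{\|u\|_\gamma^2}\lesssim\|y\|^2.\tag{11}$$

Let $\phi$ be a random neuron, and let $\mathcal K_M=Z_M\,\mathbb E[R\phi\otimes R\phi]$ for a constant $Z_M>0$ of our choice. We claim that
$$\langle\mathcal K_My,y\rangle=(2\pi)^{-d}\int S_M|\hat v_y|^2$$
for a radial function $S_M$.

For (C), averaging over $b$ gives $|\hat v_y(\omega)|^2/2$. We can therefore arrange that $S_M=\pi_\gamma1_{|\xi|\le M}$.

For (S), the function $b\mapsto\langle R\phi,y\rangle$ is supported in $[-2M,2M]$ and has Fourier transform $\hat\sigma(\tau)\hat v_y(-\tau\omega)$. Plancherel's theorem and the substitution $\xi=\tau\omega$ give
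$$S_M(\xi)=c_M\int_{|\tau|\ge|\xi|/M}\frac{|\hat\sigma(\tau)|^2|\tau|^{4-d}}{(|\tau|+|\xi|)^4}\,d\tau.\tag{12}$$
We choose $Z_M$ so that $c_M=1$ for $d\le4$ and $c_M=1/\log M$ for $d=5$.

- If $d\le4$, then $S_M$ increases to the integral $S$ over all $\tau$. We have $S\gtrsim\pi_1$ everywhere, $S\lesssim|\xi|^{-4}$, and $|\nabla S|\le4S/|\xi|$. Moreover, $S$ is integrable near the origin, because $|\tau|^{4-d}\int_{|\xi|\le1}(|\tau|+|\xi|)^{-4}d\xi\lesssim\log(2+1/|\tau|)$.
- If $d=5$, then $S_M\to S=2\hat\sigma(0)^2|\xi|^{-4}$ pointwise, and $S_M\lesssim|\xi|^{-4}(1+\log_+(1/|\xi|))$.

In all cases $S_M\to S$ almost everywhere, where $S$ is radial and $S\gtrsim\pi_\gamma$. When $\gamma=1$, we also have $|\nabla S|\lesssim|\xi|^{-5}$ for $|\xi|\ge1$. The functions $S_M$ and $S$ have a common majorant $\bar S$ with
$$\int\bar S|\hat v_y|^2\lesssim\|y\|^2.$$
For (C), this is (11). For (S), use (11) on $|\xi|\ge1$, and use $|\hat v_y|\lesssim\|y\|$ on $|\xi|\le1$.

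Let $\mathcal K$ be the operator with symbol $S$, that is, $\mathcal Ky=R(S(D)v_y)$. Then $\|\mathcal K_M\|,\|\mathcal K\|\le C_0$. The Cauchy–Schwarz inequality and dominated convergence give
$$\|(\mathcal K-\mathcal K_M)y\|^2\lesssim\int|S-S_M||\hat v_y|^2\to0.$$
By (11),
$$\langle Ru,y\rangle^2\lesssim\|u\|_\gamma^2\,\langle\mathcal Ky,y\rangle.\tag{13}$$
By the Riesz representation theorem, (13) implies that $Ru=\mathcal K^{1/2}z$ for some $z$ with $\|z\|\lesssim\|u\|_\gamma$.

Set $\eta=1/(2C_0)$ and define the limiting residual
$$r=(I-\eta\mathcal K)^TRu^*.$$

### D.2 Reduction to the limiting residual

We show that for every $\epsilon>0$ there are $M,m,n$ such that
$$\mathbb E\|R(u^*-u_T)-r\|^2\le\epsilon\|u^*\|_{H^s}^2\quad\text{for all }u^*.\tag{14}$$
Use the constant step
$$\nu=\min\Big\{\frac{\eta Z_M}{2m},\ \frac1{2\Lambda},\ \frac1{\|\nabla^2F_n\|}\Big\},$$
which is admissible in (3) and does not depend on $u^*$.

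First fix $M$ and $m$. Write $\nabla F_n(a)=2(G_na-z_n)$, and let $G$ and $z_\infty$ be the population versions of $G_n$ and $z_n$. Then
$$a_T=2\nu\sum_{t<T}(I-2\nu G_n)^tz_n.$$
The matrix that multiplies $z_n$ has norm at most $T\eta Z_M/m$. It converges almost surely as $n\to\infty$, because $G_n\to G$. The features and their first two derivatives are bounded, so $\mathbb E|z_n-z_\infty|^2\le C_{M,m,\gamma}\|u^*\|_{H^2}^2/n$. Hence $R(u^*-u_T)$ converges in mean square, uniformly for $\|u^*\|_{H^2}\le1$, to
$$(I-\tilde\eta\tilde{\mathcal K})^TRu^*,\qquad\tilde{\mathcal K}=\frac{Z_M}m\sum_iR\phi_i\otimes R\phi_i,\qquad\tilde\eta=\min\{\eta,1/\|\tilde{\mathcal K}\|\}.$$

Next let $m\to\infty$. The law of large numbers for Hilbert–Schmidt operators gives $\tilde{\mathcal K}\to\mathcal K_M$ in norm almost surely, and so $\tilde\eta\to\eta$. The operators $I-\tilde\eta\tilde{\mathcal K}$ are contractions, so their $T$-th powers converge in mean square.

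Finally, $(I-\eta\mathcal K_M)^T\to(I-\eta\mathcal K)^T$ strongly as $M\to\infty$. Since $s>2$, the image under $R$ of the unit ball of $H^s$ is precompact, and the convergence is uniform on it. Choosing $M$, then $m$, then $n$ proves (14).

It remains to bound $\|p\|^2+\gamma^{-1}\|q\|^2$ for $r=(p,q)$.

### D.3 Sobolev solutions

Both $R$ and $\mathcal K$ commute with the orthogonal group. They therefore respect the decomposition into spherical harmonics. Let $Y_\ell$, $u_\ell$ and $r_\ell$ denote the components of degree $\ell$, and put $N=\ell+1$.

We use rotation invariant Sobolev norms. For $v$ of degree $\ell$ and the fields $Z_{jl}=x_j\partial_l-x_l\partial_j$, we have $\sum_{j<l}\|Z_{jl}v\|_{H^i}^2=\ell(\ell+d-2)\|v\|_{H^i}^2$. This gives
$$\|v\|_{H^i}\lesssim N^{-1}\|v\|_{H^{i+1}}\quad(i=0,1),\qquad\sum_\ell N^{2(s-2)}\|u_\ell\|_{H^2}^2\lesssim\|u\|_{H^s}^2.\tag{15}$$
The second inequality follows by iteration for integer $s$, and by interpolation otherwise.

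For $y=(p,q)\in Y_\ell$, the solution of $Ru=y$ has degree $\ell$. By elliptic regularity and (15),
$$\|u\|_\gamma^2\lesssim(1+\gamma N^{-2})\big(\|p\|^2+N^3\gamma^{-1}\|q\|^2\big).$$
Insert this $u$ in (13), and do the same with the solution of $Ru=(p,0)$. Since $N\le\gamma+N^3/\gamma$, we obtain
$$\|y\|^2\lesssim(\gamma+N^3/\gamma)\langle\mathcal Ky,y\rangle,\qquad\|p\|^2\lesssim(1+\gamma N^{-2})\langle\mathcal Ky,y\rangle.\tag{16}$$

Assume that $\gamma\le T$, and consider first the degrees with $N^3\ge\gamma^2$. Then $N^2\ge\gamma$, and the spectrum of $\mathcal K$ on $Y_\ell$ lies above $c\gamma/N^3$. Also, $Ru_\ell^*=\mathcal K^{1/2}z_\ell$ with $z_\ell\in Y_\ell$ and $\|z_\ell\|\lesssim\|u_\ell^*\|_{H^2}$. The usual spectral calculus for the Landweber iteration [Engl et al., 1996] gives, for $i=0,1$,
$$\langle\mathcal K^ir_\ell,r_\ell\rangle\le\sup_{\mu\ge c\gamma/N^3}\mu^{1+i}e^{-2\eta\mu T}\|z_\ell\|^2\lesssim T^{-1-i}e^{-c'\gamma T/N^3}\|u_\ell^*\|_{H^2}^2.$$
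Use $i=0$ for the boundary component of $r_\ell$. For the interior component, use $i=1$ and the second inequality in (16). The contribution of degree $\ell$ to the unweighted loss is then
$$\lesssim\Big(\frac1{\gamma T}+\frac1{T^2}\Big)e^{-c'\gamma T/N^3}\|u_\ell^*\|_{H^2}^2\lesssim(\gamma T)^{-1-\frac{2(s-2)}3}N^{2(s-2)}\|u_\ell^*\|_{H^2}^2.$$
By (15), these contributions sum to $\lesssim(\gamma T)^{-(2s-1)/3}\|u^*\|_{H^s}^2$. If $\gamma=1$, all degrees are covered, and the Sobolev bound in part 1 follows.

On the degrees with $N^3<\gamma^2$, the spectrum lies above $c/\gamma$ by (16). Their total contribution is $\lesssim\gamma e^{-c'T/\gamma}\|u^*\|_{H^2}^2$. For $\gamma=c_0T/\log T$ with $c_0$ small, this is $\lesssim T^{-2(2s-1)/3}\|u^*\|_{H^2}^2$. This proves part 2.

### D.4 Barron solutions

Let $\gamma=1$. By (16), the interior block of $\mathcal K$, namely $\mathcal K_{11}p=(\mathcal L^2S(D)\tilde p)|_\Omega$, satisfies $\mathcal K_{11}\ge c_1>0$.

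Let $X_\ell\subset Y_\ell$ be the spectral subspace of $\mathcal K$ for the interval $[0,c_1/2]$. It contains no nonzero vector of the form $(p,0)$. Thus $(p,q)\mapsto q$ embeds $X_\ell$ equivariantly in the spherical harmonics of degree $\ell$, which form an irreducible representation of $O(d)$. It follows that $\mathcal K$ acts on $X_\ell$ as a scalar $\mu\le c_1/2$.

We claim that the interior parts of these vectors concentrate near the boundary. With $\varrho=1-|x|^2$,
$$\|(1+N\varrho)p\|\lesssim N^{-3/2}\|q\|\qquad\text{for }(p,q)\in X_\ell.\tag{17}$$

Let $P_0=\mathcal L^2S(D)$ and $P_2=\mathcal LS(D)$. The symbol of $P_i$ is locally integrable. For $|\xi|\ge1$, it is $\mathcal O(|\xi|^{-i})$ and its gradient is $\mathcal O(|\xi|^{-i-1})$. On distributions supported in $\overline\Omega$, we therefore have bounded maps
$$P_i:H^{-i}\to L^2(\Omega),\qquad[\varrho,P_i]:H^{-i}\to H^1(\Omega).$$
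Indeed, after a smooth frequency cutoff, the low-frequency part is smoothing. For the high-frequency part $P$, the commutator $[x_j,P]$ is a multiplier whose symbol is a constant times the $\xi_j$-derivative of the symbol of $P$, and $[x_j^2,P]=x_j[x_j,P]+[x_j,P]x_j$.

The first row of the eigenvalue equation reads
$$(\mathcal K_{11}-\mu)p=-P_2(q\,dS)\quad\text{in }\Omega.$$
The trace theorem gives $\|q\,dS\|_{H^{-2}}\lesssim N^{-3/2}\|q\|$, and so $\|p\|\lesssim N^{-3/2}\|q\|$. Multiply the equation by $\varrho$, which vanishes on the sphere:
$$(\mathcal K_{11}-\mu)(\varrho p)=-[\varrho,P_0]\tilde p-[\varrho,P_2](q\,dS).$$
The right side has degree $\ell$, and its $H^1$ norm is $\lesssim N^{-3/2}\|q\|$. By (15), its $L^2$ norm is $\lesssim N^{-5/2}\|q\|$. This proves (17).

Let $\Pi_\ell$ be the orthogonal projection onto $X_\ell$. By (17),
$$\|\Pi_\ell(f,g)\|^2\lesssim N^{-3}\|(1+N\varrho)^{-1}f_\ell\|^2+\|g_\ell\|^2.$$
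Normalize $\|u^*\|_{\mathcal B^s}=1$. A plane wave of frequency $\xi$ has $H^\tau(\mathbb S^{d-1})$ norm $\lesssim(1+|\xi|)^\tau$ for $\tau=s-2$ and $\tau=s$. Fourier inversion then gives
$$\sup_{0\le t\le1}\|f(t\,\cdot)\|_{H^{s-2}(\mathbb S^{d-1})}+\|g\|_{H^s(\mathbb S^{d-1})}\lesssim1.$$
Since $\int_0^1(1+2^j(1-t^2))^{-2}dt\lesssim2^{-j}$, integration in polar coordinates yields
$$\sum_{2^j\le N<2^{j+1}}\|\Pi_\ell(f,g)\|^2\lesssim2^{-3j}\,2^{-j}\,2^{-2j(s-2)}+2^{-2js}\lesssim2^{-2js}.$$
By (16), the eigenvalue on $X_\ell$ is $\gtrsim N^{-3}$. The rest of the spectrum lies above $c_1/2$. Therefore
$$\|r\|^2\lesssim e^{-cT}+\sum_{j\ge0}e^{-cT/8^j}\,4^{-js}\lesssim T^{-2s/3}.$$
Together with (14), this completes the proof. $\square$

## E Proof of Theorem 5

Let $\mathcal K=\mathbb E[R_1\phi\otimes R_1\phi]$. This operator is bounded, because the neurons are uniformly bounded in $C^2(\overline\Omega)$. Since $|\omega\cdot x|\le2$ on $\Omega$, the interval $[-4,4]$ contains every bias for which the neuron is nonzero on $\Omega$. The computation leading to (12) shows that $\langle\mathcal Ky,y\rangle=\int S|\hat v_y|^2$, where
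$$S(\xi)=c\int_{|\tau|\ge\|\xi\|_1/2}|\hat\sigma(\tau)|^2|\tau|^{-d}\,d\tau\gtrsim(1+|\xi|)^{-d-7}.$$
The last inequality follows from the formula for $\hat\sigma$.

As in (13), we conclude that $R_1u^*=\mathcal K^{1/2}z$ with $\|z\|\lesssim\|u^*\|_{H^{(d+7)/2}}\lesssim\|u^*\|_{\mathcal B^s}$. With $\eta=1/(2\|\mathcal K\|)$,
$$\|(I-\eta\mathcal K)^TR_1u^*\|^2\le\sup_{\mu\ge0}\mu e^{-2\eta\mu T}\|z\|^2\lesssim T^{-1}\|u^*\|_{\mathcal B^s}^2.$$
The limits in $n$ and $m$ from Section D.2, with $Z_M=1$, transfer this bound to a finite network and a finite sample. $\square$
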